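\documentclass[a4paper]{amsart}

\usepackage{amssymb,amsmath,amsthm}

\newcommand{\p}{{\mathbb P}}
\newcommand{\e}{{\mathbb E}}
\newcommand{\D}{{\mathrm d}}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\eqd}{\stackrel{\rm d}{=}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}

\begin{document}
\title[Decompositions in models with mutual assistance]{An elementary proof of the stochastic decompositions in risk and queueing models with mutual assistance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two insurance companies, driven by independent Cram\'er--Lundberg processes, cover each other's deficits at a proportional cost. Under a safety loading condition, Ivanovs showed that the capital needed by the first company, when the second starts from zero, is distributed as an independent sum of the capitals needed in two models with one-way interaction. We give a short proof of this theorem, including its boundary cases, without kernel equations, Wiener--Hopf factors or complex analysis. We express the survival probability from arbitrary initial capitals through the two one-way models, and verify the formula by a maximum principle. The companion theorem for two individually stable queues, whose assistance rates have product less than one, follows by time reversal.
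\end{abstract}

\keywords{Coupled processor, duality, maximum principle, mutual deficit coverage, stochastic decomposition}
\maketitle

\section{Introduction}
Two companies that cover each other's deficits form one of the few tractable bivariate risk models~\cite{IB}. Ivanovs~\cite{Iv} discovered that the two directions of assistance in this model can be separated: the minimal capital ensuring survival has the law of an independent sum, with one term for each direction. He also found a counterpart for the coupled processor model of~\cite{CB,BI}. The purpose of this note is to prove these results from first principles.

The proof in~\cite[\S4]{Iv} starts from the explicit transform obtained in~\cite{IB}. That formula requires a kernel equation, analytic continuation of the inverse Laplace exponents, Wiener--Hopf factorization of two auxiliary L\'evy processes and Liouville's theorem. The one-way models are then reached through limits of the factors. A second route, proposed in~\cite[\S5]{Iv} mainly as a heuristic, compares three kernel equations on the zero set of the kernel. It also relies on Liouville's theorem, and it needs certain transforms to be free of zeros. We are not aware of any other proof.

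Our approach is to prove a stronger statement. We give a convolution formula for the survival probability on the whole quadrant, which reduces to the decomposition on an axis. The formula has three terms. Grouping them in one way handles the generator of the first company, grouping them in the other way handles that of the second, and the two results add up to zero. A maximum principle finishes the proof. The formula was suggested by the cancellation observed in~\cite[\S5.1]{Iv}, and two elementary estimates follow~\cite{IB}, but no result of either paper is assumed.

We recall the models in \S\ref{sec:models} and state the results in \S\ref{sec:results}. The complete proof for the risk model is in \S\ref{sec:proofs}. In \S\ref{sec:queue} we transfer the decomposition to the queueing model.

\section{The models}\label{sec:models}
The setting and notation are those of~\cite{Iv}. Both models are driven by the independent processes
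\[X_i(t)=c_it-\sum_{k=1}^{N_i(t)}J_{i,k},\qquad i=1,2.\]
Here $c_i>0$, the process $N_i$ is Poisson of rate $\lambda_i$, and the claims $J_{i,k}$ are independent copies of $J_i>0$, independent of~$N_i$. We write
\[\mu_i=\e X_i(1),\qquad \psi_i(s)=\log\e e^{sX_i(1)},\qquad \underline X_i(t)=\inf_{u\leq t}X_i(u),\]
as well as $c=(c_1,c_2)$, $\lambda=\lambda_1+\lambda_2$ and $a^\pm=\max(\pm a,0)$. The means are taken to be finite, which the hypotheses of each theorem below force in any case.

\subsection{The risk model}
Fix rates $r_1,r_2\in[0,\infty]$. Between claims the pair of capitals $x\in\R_+^2=[0,\infty)^2$ moves with velocity~$c$. A claim of size $J$ to the first company causes the transition
\begin{equation}\label{eq:jump}
x\ \mapsto\ R_1^{r_1}(x,J)=\big((x_1-J)^+,\ x_2-r_1(J-x_1)^+\big),
\end{equation}
where $\infty\cdot0=0$. Thus each unit of its deficit costs the partner $r_1$. The map $R_2^{r_2}$ for claims to the second company is defined symmetrically. Ruin occurs when a transition leads out of $\R_+^2$, and $\phi(x)=\phi_{r_1,r_2}(x)$ is the probability that this never happens when starting from~$x$. The transitions are non-decreasing in $x$, and hence so is~$\phi$.

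For finite rates the safety loading condition~\cite[(2)]{Iv} can be written as
\begin{equation}\label{eq:loading}
\mu_1>r_2\mu_2^-\qquad\text{or}\qquad\mu_2>r_1\mu_1^-.
\end{equation}
It allows one of the means to be non-positive, and it is preserved when a rate is replaced by~$0$.

\subsection{The queueing model}
Now the $J_{i,k}$ are amounts of work arriving at queue~$i$. A non-empty queue $j$ is drained at speed $c_j$, which increases to $c_j+\rho_ic_i$ while the other queue $i$ is empty. We assume
\begin{equation}\label{eq:qass}
\rho_1,\rho_2\in[0,\infty),\qquad\rho_1\rho_2<1,\qquad\mu_1,\mu_2>0.
\end{equation}
The workloads are dominated by those of two independent stable M/G/1 queues, and so the cycles between successive entrances to the empty state have finite mean. Their lengths have a density, since they include an exponential idle period. A regenerative process with these two properties converges in total variation to its stationary law~\cite[Ch.~VI.1]{APQ}. Let $W=(W_1,W_2)$ have this law.

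\section{Stochastic decompositions}\label{sec:results}
Throughout, a prime marks a copy that is independent of the other summand.

\subsection{Decompositions in risk}
Let $U_{r_1,r_2}\in[0,\infty]$ be the least $u\geq0$ for which the given paths of $X_1,X_2$ lead to survival from $(u,0)$, with the value $\infty$ if there is none. Define $\widetilde U_{r_1,r_2}$ in the same way for the initial capitals $(0,u)$. Each claim imposes a closed condition on $u$, so that
\[\p(U_{r_1,r_2}\leq u)=\phi_{r_1,r_2}(u,0),\qquad \p(\widetilde U_{r_1,r_2}\leq u)=\phi_{r_1,r_2}(0,u).\]
The main result of~\cite{Iv} is the following.

\begin{thm}[{\cite[Thm.~1]{Iv}}]\label{thm:risk}
Let $r_1,r_2\in(0,\infty)$ and assume~\eqref{eq:loading}. Then
\begin{align}
U_{r_1,r_2}&\eqd U_{r_1,0}+U'_{0,r_2},\label{eq:main}\\
U_{r_1,0}&\eqd U_{r_1,\infty}\,|\,\{U_{0,\infty}=0\}&&\text{if }\mu_2>0,\label{eq:supp1}\\
U_{\infty,r_2}&\eqd U_{0,r_2}+U'_{\infty,0}&&\text{if }\mu_1>0.\label{eq:supp2}
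\end{align}
\end{thm}

\subsection{Decomposition in queueing}
Let $V_{\rho_1,\rho_2}$ be a random variable with Laplace transform $G_1(s)/G_1(0)$, where
\begin{equation}\label{eq:G}
G_1(s)=G_1^{\rho_1,\rho_2}(s)=c_2\e(e^{-sW_1};W_2=0)+\rho_1\frac{c_1+\rho_2c_2}{1-\rho_1\rho_2}\p(W=0).
\end{equation}

\begin{thm}[{\cite[Thm.~2]{Iv}}]\label{thm:queue}
Under~\eqref{eq:qass} we have $V_{\rho_1,\rho_2}+V'_{0,0}\eqd V_{\rho_1,0}+V'_{0,\rho_2}$.
\end{thm}

\subsection{Arbitrary initial capitals}
Both theorems will be deduced from the next identity.

\begin{thm}\label{thm:full}
Let $r_1,r_2\in(0,\infty)$ and assume~\eqref{eq:loading}. Put $U=U_{r_1,0}$ and $\widetilde U=\widetilde U_{0,r_2}$. Then for all $x\in\R_+^2$
\begin{equation}\label{eq:full}
\phi_{r_1,r_2}(x)=\e\phi_{0,r_2}(x_1-U,x_2)+\e\phi_{r_1,0}(x_1,x_2-\widetilde U)-\p(U\leq x_1)\p(\widetilde U\leq x_2),
\end{equation}
where survival probabilities are $0$ outside $\R^2_+$.
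\end{thm}

\section{Proofs via the maximum principle}\label{sec:proofs}

\subsection{Characterization of the survival probability}
Every function on $\R_+^2$ is extended by $0$ to the rest of the plane. For $r\in[0,\infty)$ the part of the generator that belongs to company $i$ is
\[\A_i^rg(x)=c_i\partial_ig(x)+\lambda_i\e\big[g(R_i^r(x,J_i))-g(x)\big],\qquad x\in\R_+^2.\]
It is defined almost everywhere if $g$ is bounded, measurable and Lipschitz in $x_i$ on~$\R_+^2$. All relations involving derivatives are understood almost everywhere. We call $g$ \emph{harmonic} for $(r_1,r_2)$ if it is bounded and Lipschitz on $\R_+^2$ and
\[\A_1^{r_1}g+\A_2^{r_2}g=0.\]
The first two steps in the proof below are adapted from~\cite[\S3 and Prop.~2]{IB}.

\begin{lemma}\label{lem:char}
Let $r_1,r_2\in[0,\infty)$ and assume~\eqref{eq:loading}. Then $\phi$ is the unique harmonic function that tends to $1$ as $x\to\infty$ in $\R_+^2$.
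\end{lemma}
\begin{proof}
\emph{Harmonicity.} Put $h(x)=\sum_i\lambda_i\e\phi(R_i^{r_i}(x,J_i))\geq0$. Conditioning on the first claim gives
\[\phi(x)=e^{-\lambda t}\phi(x+ct)+\int_0^te^{-\lambda s}h(x+cs)\D s.\]
Hence $\phi(x+ct)-\phi(x)\leq\lambda t$, and so the monotone function $\phi$ is Lipschitz on~$\R_+^2$. Differentiation in $t$ yields $c\cdot\nabla\phi-\lambda\phi+h=0$, as required.

\emph{The limit.} By monotonicity it suffices to show that $\phi(\infty,0)=\phi(0,\infty)=1$, and by symmetry we may assume $\mu_1>r_2\mu_2^-$. If $u+X_1(t)+r_2\underline X_2(t)\geq0$ for all $t$, then there is survival from $(u,0)$: this expression is the capital of the first company, which pays for the second and never needs help. By the law of large numbers it grows at the rate $\mu_1-r_2\mu_2^->0$, and thus $\phi(\infty,0)=1$.

Next, start from $(0,v)$ and fix $t$. If $v\geq-\underline X_2(t)-r_1\underline X_1(t)$, then there is no ruin up to time $t$, and the first company holds at least $X_1(t)$ at that time. Letting $v\to\infty$ we get $\phi(0,\infty)\geq\e\phi(X_1(t),0)$. The right side tends to $1$ as $t\to\infty$, because $\mu_1>0$.

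\emph{Uniqueness.} The difference $g$ of two such functions is harmonic and vanishes at infinity. Changing its sign if necessary, we have $g(x^*)=M:=\max|g|$ for some $x^*\in\R^2_+$. Since $g\leq M$ on the whole plane, harmonicity gives $c\cdot\nabla g\geq\lambda(g-M)$. Therefore $e^{-\lambda t}(g(x+ct)-M)$ is non-decreasing in $t\geq 0$ for almost every $x\in\R_+^2$, and by continuity for every such $x$. Thus $g(x^*+ct)\geq M$ for all $t\geq0$, which forces $M=0$.
\end{proof}

\subsection{Proofs}
\begin{proof}[Proof of Theorem~\ref{thm:full}]
Lemma~\ref{lem:char} applies to $p=\phi_{r_1,0}$ and $q=\phi_{0,r_2}$. In particular, $U$ and $\widetilde U$ are a.s.\ finite. Define the convolution operators
\[K_1g(x)=\e g(x_1-U,x_2),\qquad K_2g(x)=\e g(x_1,x_2-\widetilde U),\]
and for $x\in\R_+^2$ put
\[p_0(x)=p(x_1,0)=\p(U\leq x_1),\qquad q_0(x)=q(0,x_2)=\p(\widetilde U\leq x_2).\]
Then $p_0q_0=K_1q_0=K_2p_0$. So the right side $f$ of~\eqref{eq:full} has the two representations
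\begin{equation}\label{eq:two}
f=K_2p+K_1(q-q_0)=K_1q+K_2(p-p_0).
\end{equation}
We show that $f$ is harmonic for $(r_1,r_2)$ and tends to $1$, using three observations.
\begin{enumerate}
\item[(a)] \emph{$\A_1^r$ commutes with $K_2$.} By Fubini's theorem it suffices to consider the shift $g\mapsto g(x_1,x_2-v)$ with $v\geq0$. For $x_2\geq v$ the commutation is clear from~\eqref{eq:jump}. For $x_2<v$ both sides vanish, since~\eqref{eq:jump} never increases the second coordinate.
\item[(b)] \emph{If $g(0,\cdot)=0$, then $\A_1^rK_1g=K_1\A_1^0g$.} Indeed, $g$ is then Lipschitz in $x_1$ on the whole plane, and there
\[\A_1^rg(x)=c_1\partial_1g(x)+\lambda_1\e\big[g(x_1-J_1,x_2)-g(x)\big].\]
The same is true of $K_1g$, which also vanishes for $x_1\leq0$. The operator on the right does not depend on $r$ and commutes with translations.
\item[(c)] \emph{$\A_1^0q_0=0$}, because $R_1^0$ leaves the second coordinate unchanged.
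\end{enumerate}

Since $q-q_0$ vanishes at $x_1=0$, the first representation in~\eqref{eq:two} shows that $f$ is Lipschitz in $x_1$ on $\R_+^2$, and (a)--(c) give
\[\A_1^{r_1}f=K_2\A_1^{r_1}p+K_1\A_1^0q.\]
Symmetrically, the second representation shows that $f$ is Lipschitz in $x_2$ and
\[\A_2^{r_2}f=K_2\A_2^0p+K_1\A_2^{r_2}q.\]
Adding the two lines we obtain
\[(\A_1^{r_1}+\A_2^{r_2})f=K_2(\A_1^{r_1}+\A_2^0)p+K_1(\A_1^0+\A_2^{r_2})q=0,\]
because $p$ is harmonic for $(r_1,0)$ and $q$ is harmonic for $(0,r_2)$.

Finally, $0\leq p(x)-p_0(x)\leq\p(U>x_1)$, and so the second representation yields
\[\e q(x_1-U,0)\leq f(x)\leq1+\p(U>x_1).\]
Hence $f\to1$ as $x_1\to\infty$, uniformly in $x_2\geq0$. The same holds with the coordinates exchanged, and Lemma~\ref{lem:char} gives $f=\phi_{r_1,r_2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
At $x_2=0$ the last two terms of~\eqref{eq:full} cancel. What remains is $\phi_{r_1,r_2}(u,0)=\e\phi_{0,r_2}(u-U_{r_1,0},0)$, which is~\eqref{eq:main}.

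The other two identities are limits of this one. For $s>0$ and arbitrary rates let
\[\widehat F^{r_1,r_2}(s)=\e e^{-sU_{r_1,r_2}}=s\int_0^\infty e^{-su}\phi_{r_1,r_2}(u,0)\D u,\]
so that~\eqref{eq:main} reads
\begin{equation}\label{eq:product}
\widehat F^{r_1,r_2}=\widehat F^{r_1,0}\,\widehat F^{0,r_2}.
\end{equation}
Fix the paths, the initial capitals and $r_1\in[0,\infty]$. The rate $r_2$ plays no role until the first deficit of the second company, and such a deficit causes ruin for all large~$r_2$, including $\infty$. Thus $\phi_{r_1,r_2}\to\phi_{r_1,\infty}$ pointwise as $r_2\to\infty$. If $\mu_2>0$, then~\eqref{eq:loading} does not involve $r_2$, and so~\eqref{eq:product} extends to $r_2=\infty$. In the same way it extends to $r_1=\infty$ if $\mu_1>0$, and to $r_1=r_2=\infty$ if both means are positive.

The case $r_1=\infty$ is~\eqref{eq:supp2}. For~\eqref{eq:supp1}, let $B$ be the event that $X_2$ is never negative. It is classical that $\p(B)=\mu_2/c_2>0$, see~\cite[Ch.~IV]{AA}. On $B$ we have $U_{0,\infty}=0$, and off $B$ we have $U_{0,\infty}=U_{r_1,\infty}=\infty$. Hence~\eqref{eq:product} with $r_2=\infty$ states that $\e(e^{-sU_{r_1,\infty}};B)=\e e^{-sU_{r_1,0}}\,\p(B)$, which is~\eqref{eq:supp1}.
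\end{proof}

\section{From risk to queueing}\label{sec:queue}
In this section we assume~\eqref{eq:qass} and take
\[r_1=1/\rho_2,\qquad r_2=1/\rho_1,\qquad\text{where }1/0=\infty.\]
These rates are used in~\cite[\S2.2]{Iv} to match the parameter regions of the two models. It is remarked in~\cite{IB,Iv} that no simple duality between the models is available. It turns out that the classical time-reversal argument~\cite[Ch.~III]{AA} does apply once the plane is given a suitable order. For other multivariate dualities see~\cite{BBRW,BS} and especially~\cite{Ram}, where the companies interact through an oblique Skorokhod problem.

\subsection{Duality}
Let $\ell_1(z)=z_1+\rho_2z_2$ and $\ell_2(z)=\rho_1z_1+z_2$. Write $w\preceq x$ if $\ell_i(w)\leq\ell_i(x)$ for $i=1,2$. From $\ell_1(z)-\rho_2\ell_2(z)=(1-\rho_1\rho_2)z_1$ we see that
\begin{align}
w\preceq x&\iff\ell_1(w)\leq\ell_1(x)&&\text{if }x_1\leq w_1\text{ and }\rho_2>0,\label{eq:o1}\\
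w\preceq x&\iff\ell_2(w)\leq\ell_2(x)&&\text{if }x_1\geq w_1.\label{eq:o2}
\end{align}

\begin{lemma}\label{lem:dual}
Under~\eqref{eq:qass} we have $\phi_{1/\rho_2,1/\rho_1}(x)=\p(W\preceq x)$ for all $x\in\R_+^2$.
\end{lemma}
\begin{proof}
Fix the claims on $[0,t]$. Run the risk process from $x$, and let $x'$ be its final state if there is no ruin. Run the queues from $w\in\R_+^2$ with the same input reversed in time, and let $w'$ be their final state. We claim that
\begin{equation}\label{eq:path}
w'\preceq x\quad\iff\quad\text{there is no ruin on $[0,t]$ and }w\preceq x'.
\end{equation}
If this holds on two adjacent intervals, then it holds on their union. It is therefore enough to treat a single claim, and an interval without claims inside which the set of empty queues does not change.

Consider a claim $J$ to the first company, the other case being symmetric. With $y=(x_1-J,x_2)$ the left side of~\eqref{eq:path} says $w\preceq y$. If $y_1\geq0$, then $x'=y$ and we are done. If $y_1<0$, then ruin occurs exactly when $\ell_1(y)<0$, and in that case both sides fail. Otherwise $\rho_2>0$, $\ell_1(x')=\ell_1(y)$ and $y_1<x_1'=0\leq w_1$, so that~\eqref{eq:o1} applies.

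On an interval of length $t$ without claims we have $x'=x+ct$. If both queues are busy, then $x-w'=x'-w$. If both are empty, then both sides of~\eqref{eq:path} hold. If only one is empty, say the first, then $w_1=w_1'=0$ and $\ell_2(w-w')=(c_2+\rho_1c_1)t=\ell_2(x'-x)$, so that~\eqref{eq:o2} applies. This proves~\eqref{eq:path}.

Now take $w=0$, for which $w\preceq x'$ is automatic. Time reversal preserves the law of the input. Hence the probability of survival up to $t$ equals $\p(W(t)\preceq x)$, where $W(t)$ is the workload of the initially empty system. Let $t\to\infty$ and use convergence in total variation.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:queue}}
Suppose first that $\rho_1>0$, and put $Z=W_1+r_2W_2$. Since $\rho_2<r_2$, the relation $W\preceq(u,0)$ means $Z\leq u$. Thus $Z\eqd U_{r_1,r_2}$ by Lemma~\ref{lem:dual}. In the stationary system $Z$ jumps by $J_1$ at rate $\lambda_1$ and by $r_2J_2$ at rate $\lambda_2$. Between jumps it decreases at speed
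\[c_1+r_2c_2-c_2(r_2-\rho_2)1_{\{W_2=0\}}-(c_1+\rho_2c_2)1_{\{W=0\}}.\]
The mean rate of change of $e^{-sZ}$ is zero, which in view of~\eqref{eq:G} says
\[\big(\psi_1(s)+\psi_2(r_2s)\big)\e e^{-sZ}=s(r_2-\rho_2)G_1(s).\]
With $k_\rho(s)=\rho(\psi_1(s)+\psi_2(s/\rho))/s$ this becomes
\begin{equation}\label{eq:GF}
(1-\rho_1\rho_2)G_1^{\rho_1,\rho_2}(s)=k_{\rho_1}(s)\widehat F^{1/\rho_2,1/\rho_1}(s),\qquad s>0.
\end{equation}
If $\rho_1=0$, then Lemma~\ref{lem:dual} gives $\phi(u,0)=\p(W_1\leq u,W_2=0)$, and so~\eqref{eq:GF} holds with $k_0=c_2$.

By~\eqref{eq:product}, which is valid here for infinite rates too, the right side of~\eqref{eq:GF} is a function of $(\rho_1,s)$ times a function of $(\rho_2,s)$. Consequently,
\[(1-\rho_1\rho_2)G_1^{\rho_1,\rho_2}(s)G_1^{0,0}(s)=G_1^{\rho_1,0}(s)G_1^{0,\rho_2}(s).\]
Dividing each side by its positive limit as $s\downarrow0$ completes the proof.\qed

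\section{Concluding remarks}
In the proof of Theorem~\ref{thm:full}, proportionality of the costs is needed only to show that the survival probabilities tend to~$1$. Suppose instead that a deficit $y$ of company $i$ costs its partner $C_i(y)$, where $C_i$ is finite and non-decreasing with $C_i(0)=0$. This includes a fixed fee per transfer. Then \eqref{eq:full} and~\eqref{eq:main} hold by the same proof, with the minimal capitals read as infima, provided that the three survival probabilities involved tend to $1$ at infinity.

Our argument verifies an identity between distributions. It does not construct the two summands of~\eqref{eq:main} from the sample paths, and so the question in~\cite[\S6]{Iv} about a direct probabilistic argument remains of interest. We have also not treated the Brownian analogue mentioned in~\cite[Rem.~3.1]{Iv}.

\end{document}
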